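# Epi-Convergence of Expectation Functions beyond Suslin Spaces and Jointly Measurable Integrands

Claude

*Autonomous unpublished manuscript*

**Abstract.** For integrands that are lower semicontinuous in the decision variable, the epigraphical law of large numbers is known when the decision space is Suslin and the integrand is jointly measurable. We examine what remains without these assumptions, for bounded integrands and the uniform distribution. If either assumption is dropped, there is an integrand with expectation identically 1 whose sample averages epi-converge, for a suitable independent sample, to any prescribed lower semicontinuous function with values in $[0,1]$. For Borel integrands on complements of Suslin sets, the law of large numbers is equivalent to the Lebesgue measurability of all $\mathbf\Sigma^1_2$ sets. We also consider the weaker assertion that each integrand has at least one epi-convergent approximation by finitely supported probabilities. For Borel integrands on complements of Suslin sets, it is equivalent to the measurability of all $\mathbf\Delta^1_2$ sets. For Borel integrands on separable metric spaces, it is equivalent to the extendability of Lebesgue measure to any countable family of sets. For separately measurable integrands on $\mathbb R^n$, it is equivalent to a strong Fubini property. These four assertions are therefore independent of ZFC, provided ZFC is consistent.

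## 1 Introduction

A stochastic optimization problem is usually solved after its distribution has been replaced by one with finite support, obtained by sampling, quadrature, or quantization. Epi-convergence justifies the replacement, because it forces cluster points of near-minimizers to solve the original problem [21, Chapter 7]. Unlike uniform convergence, it requires no bound on the complexity of the integrand. Its proofs use instead a Suslin decision space and a jointly measurable integrand, although neither is needed to state the conclusion. We show that neither assumption can be removed, and we determine the exact strength of several assertions that remain.

The epigraphical law of large numbers was proved for separable Banach spaces in [2], for complete separable metric spaces in [1], and for Suslin metric spaces in [13]. Convex integrands are treated in [17] and ergodic processes in [6, 18]. Hess and Seri [14] allow general approximating probabilities through assumptions on Pasch-Hausdorff envelopes; see [20] for a recent use of these envelopes in quasi-Monte Carlo methods. Feinberg, Kasyanov, and Royset [9] let the integrands vary as well and obtain two parametric Fatou's lemmas. The first needs a Suslin space and joint measurability. The second holds on any metric space, but needs lower semicontinuity jointly in the decision and the random parameter. Their results raise the question of whether one can dispense with both requirements, at least for empirical measures or for well-chosen scenarios.

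The closest negative results known to us concern other modes of convergence. Laws of large numbers for subdifferentials and in the Lipschitz pseudometric can fail for integrands that obey the epigraphical law; see [22] and the references there. Set-theoretic hypotheses enter counterexamples on uniform laws [8, 23] and the undecidability of a learning problem [4]. We borrow two classical devices: the class of finite sets, which violates the uniform law but obeys the epigraphical one on Suslin spaces, and disjoint nonmeasurable sets, as in the failure of Egorov's theorem for a continuous parameter [24]. The main new step is a construction that makes the Fatou inequality fail for *every* sequence of finitely supported probabilities, while keeping the integrand Borel and lower semicontinuous in each variable.

Let $\Xi=\{0,1\}^{\mathbb N}$, let $P$ be the fair-coin probability, and let $\mathcal F$ be the $P$-completion of the Borel $\sigma$-algebra $\mathcal B(\Xi)$. Up to a Borel isomorphism, $P$ is the uniform distribution on $[0,1]$. Throughout, $(\mathbb X,d)$ is a separable metric space.

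An *lsc integrand* is a function $f:\Xi\times\mathbb X\to[0,1]$ such that each $f(\cdot,x)$ is $\mathcal F$-measurable and each $f(\xi,\cdot)$ is lower semicontinuous (lsc). It is *Borel* if it is $\mathcal B(\Xi)\otimes\mathcal B(\mathbb X)$-measurable. We write $E^Q[f](x):=\int f(\xi,x)\,Q(d\xi)$. For a fixed integrand, the parametric Fatou inequality of [9] is
$$
\liminf_{(\nu,y)\to(+\infty,x)}E^{P^\nu}[f](y)\ \ge\ E^P[f](x)\qquad\text{for all }x\in\mathbb X. \tag{1}
$$

A *sample* is a sequence $\xi_1,\xi_2,\dots$ of independent random variables with distribution $P$, defined on some complete probability space. Its empirical measures are $P^\nu=\nu^{-1}\sum_{i\le\nu}\delta_{\xi_i}$. We consider three properties of $f$, each of which implies the next.

- **(C1)** For every sample, $E^{P^\nu}[f]$ epi-converges to $E^P[f]$ almost surely.
- **(C2)** For some sample, $E^{P^\nu}[f]$ epi-converges to $E^P[f]$ almost surely.
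- **(C3)** Some sequence of finitely supported probabilities $P^\nu$ satisfies (1).

Property (C1) says that the set of sequences in $\Xi^{\mathbb N}$ along which epi-convergence holds has probability one, and (C2) says that it has outer probability one. In (C3), the scenarios and their weights may be chosen with full knowledge of $f$ and $P$.

The table records when a property holds for all lsc integrands in a class. The first row is known, and the other rows are proved here. The statements (Σ), (Δ), (Ext), and (Fub) are classical and are recalled in Section 2.

| Spaces | lsc integrands | (C1) | (C2), and also (C3) |
|---|---|---|---|
| Suslin | Borel | true | true |
| co-Suslin | Borel | equivalent to (Σ) | equivalent to (Δ) |
| separable metric | Borel | false | equivalent to (Ext) |
| $\mathbb R^n$ | all | false | equivalent to (Fub) |

Section 2 collects the facts that we use. Section 3 contains the main results, and Section 4 applies them to $M$-estimators, differentiable functions, and convex integrands. The appendix completes the proof for $\mathbb R^n$.

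## 2 Preliminaries

Functions $h^\nu$ on $\mathbb X$ *epi-converge* to $h$ if, at every $x\in\mathbb X$,

- (i) $\liminf_\nu h^\nu(x^\nu)\ge h(x)$ for all sequences $x^\nu\to x$;
- (ii) $h^\nu(x^\nu)\to h(x)$ for some sequence $x^\nu\to x$.

For expectation functions, (i) is inequality (1).

Condition (ii) is handled by a standard argument. Given $h:\mathbb X\to[0,1]$, there is a countable *graph-dense* set $D\subset\mathbb X$, meaning that $\{(z,h(z)):z\in D\}$ is dense in the graph of $h$. If $h^\nu\to h$ pointwise on $D$, then (ii) holds: choose $z_k\in D$ with $(z_k,h(z_k))\to(x,h(x))$, and take $x^\nu=z_{k(\nu)}$ with $k(\nu)\to+\infty$ slowly enough. By the strong law of large numbers on $D$, condition (ii) thus holds almost surely for every lsc integrand and every sample. Only (1) is at issue in (C1) and (C2).

The *Pasch-Hausdorff envelope* of $h:\mathbb X\to[0,1]$ is $h_\kappa(x):=\inf_y\{h(y)+\kappa d(x,y)\}$. It is $\kappa$-Lipschitz, and $h_\kappa\uparrow h$ as $\kappa\to+\infty$ if $h$ is lsc [13, Proposition 3.3]. We write $f_\kappa(\xi,\cdot)$ for the envelope of $f(\xi,\cdot)$. By Fatou's lemma, $E^P[f]$ is lsc for every lsc integrand.

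If $\mathbb X$ is closed in a larger separable metric space, we can *extend $f$ by 1* to that space. The extension is an lsc integrand, it is Borel if $f$ is, and any violation of (1) persists.

A *hull* of a set, for a given measure, is a Borel superset whose measure equals the outer measure of the set. A set $R\subset\Xi$ is *thick* if its outer measure $P^*(R)$ is 1. Then $B\cap R\mapsto P(B)$, $B\in\mathcal F$, is a well-defined probability on $R$. Taking a product of such spaces gives:
$$
\text{if }R_1,R_2,\dots\text{ are thick, some sample satisfies }\xi_i\in R_i\text{ for all }i\text{ and all outcomes.} \tag{2}
$$
Bernstein's construction partitions $\Xi$ into a countably infinite family of thick sets: list the compact sets of positive measure and, by transfinite induction, give each class a new point from each of them.

A *co-Suslin set* is the complement of a Suslin (analytic) set in a Polish space. A *co-Suslin space* is a metric space homeomorphic to such a set. Let $Z:=\Xi\times\Xi$, with first projection $\pi$. A subset of $\Xi$ is $\mathbf\Sigma^1_2$ if it equals $\pi(W)$ for a co-Suslin $W\subset Z$; the second factor of $Z$ may be replaced by any uncountable Polish space. A set is $\mathbf\Delta^1_2$ if both it and its complement are $\mathbf\Sigma^1_2$. We use the following results from [16].

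- Co-Suslin sets are universally measurable (Theorem 21.10).
- The class $\mathbf\Sigma^1_2$ contains the Borel sets and is closed under countable unions, countable intersections, and Borel preimages (Section 37.A).
- Every co-Suslin $W'\subset Z$ has a co-Suslin subset $W$ on which $\pi$ is injective and for which $\pi(W)=\pi(W')$ (Kondô's theorem, 36.14).
- A continuous map on a Polish space has a universally measurable right inverse on its range (the Jankov-von Neumann theorem, 18.1).
- For Borel $B\subset\Xi$ with $P(B)>0$, there is a Borel isomorphism $\tau_B:\Xi\to B$ that carries $P$ to $P(\cdot\mid B)$ (Theorem 17.41).
- Every zero-dimensional separable metrizable space embeds in the Cantor set $\mathsf C\subset[0,1]$, with $G_\delta$ image if the space is Polish (Theorem 7.8).

The four statements in the table are as follows. Each can equivalently be read with $(\Xi,P)$ in place of $[0,1]$.

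- **(Σ)** Every $\mathbf\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable.
- **(Δ)** Every $\mathbf\Delta^1_2$ subset of $[0,1]$ is Lebesgue measurable.
- **(Ext)** For any countably many subsets of $[0,1]$, Lebesgue measure has a countably additive extension to a $\sigma$-algebra containing them.
- **(Fub)** No subset of $[0,1]^2$ has all its vertical sections of measure one and all its horizontal sections of measure zero.

Each is consistent with ZFC, if ZFC is consistent; see [19] for (Σ) and (Δ), [5] for (Ext), and [11] for (Fub). The continuum hypothesis refutes (Ext) by [3]. It also refutes (Fub), by Sierpiński's example of a well-ordering of $[0,1]$ of type $\omega_1$. In Gödel's constructible universe the continuum hypothesis holds and there is a nonmeasurable $\mathbf\Delta^1_2$ set [15, Chapters 13 and 25], so all four statements fail there.

## 3 Main Results

This section has two main theorems, both proved in ZFC. Theorem 3.1 shows that, without the Suslin assumption or without joint measurability, the distribution of a sample need not determine its epi-limit at all. Theorem 3.2 gives the equivalences in the table.

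**Theorem 3.1** (arbitrary epi-limits). *There are an lsc integrand $f:\Xi\times[0,1]\to\{0,1\}$ and a set $X\subset[0,1]$ of Lebesgue measure one, with $0\in X$, such that:*

*(a) for each $x$, the set $\{\xi:f(\xi,x)=0\}$ is finite, so that $f(\cdot,x)$ is lsc and $E^P[f]\equiv1$;*

*(b) the restriction of $f$ to $\Xi\times X$ is Borel;*

*(c) for each lsc function $\psi:[0,1]\to[0,1]$, there is a sample such that, for every outcome, $E^{P^\nu}[f]$ epi-converges to $\psi$, both on $[0,1]$ and on the metric space $X$.*

*Proof.* Let $M:=\{(k,j)\in\mathbb N^2:j\le k\}$ and $I_{kj}:=[(j-1)/k,\,j/k]$. Choose successively pairwise disjoint Lebesgue-null Cantor sets $C_{kj}$ in the interiors of the intervals $I_{kj}$. Fix homeomorphisms $C_{kj}\to\Xi^k$. For $x\in C_{kj}$, let $S(x)\subset\Xi$ be the set of entries of the corresponding $k$-tuple. For all other $x$, let $S(x):=\emptyset$.

Partition $\Xi$ into thick sets $R_L$ indexed by the finite sets $L\subset M$, and write $L(\xi)=L$ when $\xi\in R_L$. Define
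$$
f(\xi,x):=\begin{cases}0&\text{if }\xi\in S(x)\text{ and }x\in C_{kj}\text{ for some }(k,j)\in L(\xi),\\ 1&\text{otherwise,}\end{cases}
$$
and
$$
X:=\{x\in[0,1]: f(\xi,x)=0\text{ for all }\xi\in S(x)\}.
$$
The relation $\xi\in S(x)$ is closed in each $\Xi\times C_{kj}$, and $L(\xi)$ is finite. Hence the zero set of $f(\xi,\cdot)$ is closed, and $f(\xi,\cdot)$ is lsc. Statement (a) holds because $S(x)$ is finite. The set $X$ contains every point outside the sets $C_{kj}$. On $\Xi\times X$, the equation $f(\xi,x)=0$ is equivalent to the $F_\sigma$ relation $\xi\in S(x)$, which proves (b).

To prove (c), set
$$
\psi_{kj}:=\min_{I_{kj}}\psi,\qquad n_{kj}:=\big\lfloor(1-\psi_{kj})(k-\sqrt k)\big\rfloor,\qquad N_{kj}:=\{i\in\mathbb N:k-n_{kj}<i\le k\}.
$$
If $i\in N_{kj}$, then $i>\sqrt k$. Thus $L_i:=\{(k,j):i\in N_{kj}\}$ is finite. By (2), there is a sample with $\xi_i\in R_{L_i}$ for all $i$. Fix any outcome.

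If $y\in C_{kj}$ and $f(\xi_i,y)=0$, then $i\in N_{kj}$. Since $N_{kj}$ is a final segment of $\{1,\dots,k\}$, the proportion of indices $i\le\nu$ that belong to it is at most $n_{kj}/\max\{k,\nu\}$. Therefore
$$
E^{P^\nu}[f](y)\ge\max\{\psi_{kj},\,1-k/\nu\}\qquad\text{for }y\in C_{kj}.
$$
Use the second bound when $k\le\sqrt\nu$ and the first when $k>\sqrt\nu$. Since $E^{P^\nu}[f]=1$ outside the sets $C_{kj}$, we obtain
$$
E^{P^\nu}[f](y)\ge\inf\{\psi(z):|z-y|\le\nu^{-1/2}\}-\nu^{-1/2}\qquad\text{for all }y\in[0,1].
$$
Condition (i) follows because $\psi$ is lsc.

For condition (ii), fix $x\in[0,1]$ and, for each $\nu$, choose $j$ with $x\in I_{\nu j}$. If $n_{\nu j}\ge1$, take $x^\nu\in C_{\nu j}$ with $S(x^\nu)=\{\xi_i:i\in N_{\nu j}\}$. For these indices, $(\nu,j)\in L(\xi_i)$. Hence $f(\xi_i,x^\nu)=0$ and $x^\nu\in X$. If $n_{\nu j}=0$, take any $x^\nu\in X\cap I_{\nu j}$. In both cases $|x^\nu-x|\le1/\nu$ and
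$$
E^{P^\nu}[f](x^\nu)\le1-n_{\nu j}/\nu\le\psi(x)+\nu^{-1/2}+\nu^{-1}.
$$
Together with (i), this proves (ii) on both spaces. ∎

No other limits are possible in (c), since an epi-limit of $[0,1]$-valued functions is lsc and $[0,1]$-valued.

Theorem 3.1 limits both parametric Fatou's lemmas of [9]. On $[0,1]$, it shows that joint lower semicontinuity in [9, Theorem 3.3(iii)] cannot be weakened to separate lower semicontinuity, even for empirical measures and a fixed bounded integrand.

For a fixed integrand, [9, Lemma 3.1] assumes that $\liminf_\nu E^{P^\nu}[f_\kappa](z)\ge E^P[f_\kappa](z)$ for large $\kappa$ and for $z$ in a countable dense set. On $X$ the envelopes need not be measurable. If the right-hand side is read as an inner integral, this assumption holds almost surely for every sample. Indeed, for rational $\kappa$ one applies the strong law to a Borel minorant with the same inner integral, and $|f_\kappa-f_{\kappa'}|\le|\kappa-\kappa'|$ covers the other values. The conclusion of the lemma nevertheless fails for the sample associated with $\psi=0$.

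Nonmeasurable envelopes do not by themselves cause such a failure. If $\mathbb X\subset\Xi$ is nonmeasurable and $f(\xi,x)=\mathbf I\{\xi\ne x\}$, then some envelopes are nonmeasurable, but $E^{P^\nu}[f]\to1$ uniformly almost surely.

The samples in Theorem 3.1 are chosen adversely. We next ask whether a favorable choice always exists, and how simple the decision space of a counterexample can be.

**Theorem 3.2** (exact strength of consistency).

*(a) Every Borel lsc integrand on every co-Suslin space satisfies (C1) if and only if (Σ) holds.*

*(b) Every Borel lsc integrand on every co-Suslin space satisfies (C2) if and only if (Δ) holds.*

*(c) Every Borel lsc integrand on every separable metric space satisfies (C2) if and only if (Ext) holds. The same is true with the word "Borel" deleted.*

*(d) For each $n\in\mathbb N$, every lsc integrand on $\mathbb R^n$ satisfies (C2) if and only if (Fub) holds.*

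*Statements (b)-(d) remain true with (C3) in place of (C2). When the relevant set-theoretic statement fails, the counterexample can be taken $\{0,1\}$-valued. In (a)-(c), it can also be taken lsc in each variable separately, with $\mathbb X$ a subset of $\mathsf C$, and this subset is co-Suslin in (a) and (b).*

**Corollary 3.3** (undecidability). *If ZFC is consistent, then each of the assertions about integrands in Theorem 3.2(a)-(d) is independent of ZFC.*

The corollary follows from the theorem and the last paragraph of Section 2. Under the continuum hypothesis, for example, there is a bounded Borel lsc integrand on a subset of $\mathbb R$ for which no sequence of finitely supported probabilities satisfies (1). In Carlson's model [5], every lsc integrand has a consistent sample. In particular, ZFC cannot improve Theorem 3.1 to a failure for every sample.

The proof of Theorem 3.2 needs three auxiliary results. The first is the envelope argument of [13], applied to an extension of $P$. For a countable dense set $\mathbb X_0\subset\mathbb X$, consider the countably many sets
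$$
\{\xi:f_\kappa(\xi,z)<r\},\qquad\kappa\in\mathbb N,\ z\in\mathbb X_0,\ r\in\mathbb Q. \tag{3}
$$

**Lemma 3.4** (measurable envelopes). *Let $f$ be an lsc integrand. If the sets (3) belong to $\mathcal F$, then (C1) holds. If $P$ extends to a probability $\tilde P$ on a $\sigma$-algebra $\tilde{\mathcal F}\supset\mathcal F$ containing the sets (3), then (C2) holds.*

*Proof.* In the first case, take any sample and put $\tilde P=P$. In the second, take the coordinates of the completed product $(\Xi,\tilde{\mathcal F},\tilde P)^{\mathbb N}$, which form a sample. Almost surely, $E^{P^\nu}[f_\kappa](z)\to E^{\tilde P}[f_\kappa](z)$ for all $\kappa\in\mathbb N$ and $z\in\mathbb X_0$. The Lipschitz property extends both the measurability of $f_\kappa(\cdot,z)$ and this convergence to all $z\in\mathbb X$. If $x^\nu\to x$, then
$$
\liminf_\nu E^{P^\nu}[f](x^\nu)\ge\lim_\nu\big(E^{P^\nu}[f_\kappa](x)-\kappa d(x^\nu,x)\big)=E^{\tilde P}[f_\kappa](x).
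$$
As $\kappa\to+\infty$, the right-hand side increases to $E^{\tilde P}[f](x)=E^P[f](x)$. This proves (1), which suffices by Section 2. ∎

Call $W\subset Z$ a *negligible graph* if $\pi$ is injective on $W$ and $\mu^*(W)=0$ for every Borel probability $\mu$ on $Z$ with first marginal $P$.

**Theorem 3.5** (failure for all weakly convergent discretizations). *Let $W$ be a negligible graph. There are a set $\mathbb X\subset\mathsf C$, co-Suslin if $W$ is, and a Borel lsc integrand $f:\Xi\times\mathbb X\to\{0,1\}$ such that:*

*(a) for each $x$, the set $\{\xi:f(\xi,x)=0\}$ is finite, so that $E^P[f]\equiv1$;*

*(b) if probabilities $P^\nu$ have finite supports contained in $\pi(W)$ and converge weakly to $P$, then*
$$
\inf_{x\in\mathbb X}\ \liminf_{(\nu,y)\to(+\infty,x)}E^{P^\nu}[f](y)=0.
$$

The idea is to lift $P^\nu$ to $W$. Any weak limit of the lifts puts almost all its mass on a compact set that misses $W$. That compact set is a decision with cost 1, and it is a limit of finite subsets of $W$ whose approximate costs are close to 0.

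*Proof.* For a metrizable space $Y$, let $\mathcal K(Y)$ be the space of its nonempty compact subsets with the Hausdorff metric topology [16, Section 4.F]. It is separable, Polish, or zero-dimensional whenever $Y$ is.

If $W$ is co-Suslin, let $Y=\mathbb N^{\mathbb N}$ and let $q:Y\to Z\setminus W$ be a continuous surjection. Otherwise, let $Y=Z\setminus W$ and let $q$ be the identity. For every Borel probability $\mu$ on $Z$ with first marginal $P$,
$$
\sup\{\mu(q(T)):T\in\mathcal K(Y)\}=1. \tag{4}
$$
When $q$ is the identity, this follows from $\mu^*(W)=0$ and inner regularity. In the co-Suslin case, let $s$ be a universally measurable right inverse of $q$. The image of $\mu$ under $s$ is a Borel probability on the Polish space $Y$ and is therefore tight. Since $s^{-1}(T)\subset q(T)$, (4) follows.

Define
$$
\mathbb X:=\big\{(T,S)\in\mathcal K(Y)\times\mathcal K(Z):\ S=q(T),\text{ or }S\text{ is a finite subset of }W\big\},
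$$
$$
f\big(\xi,(T,S)\big):=\mathbf I\{\xi\notin\pi(S\cap W)\}.
$$
The set $S\cap W$ is empty in the first alternative and equals the finite set $S$ in the second. This proves (a). It also shows that the zero set of $f$ is
$$
\{S\ne q(T)\}\cap\{\xi\in\pi(S)\}.
$$
The map $T\mapsto q(T)$ is continuous, so this is the intersection of an open and a closed subset of $\Xi\times\mathbb X$. Hence $f$ is Borel.

If $\xi\notin\pi(W)$, then $f(\xi,\cdot)\equiv1$. Otherwise there is exactly one $w\in W$ with $\pi(w)=\xi$, and the zero set of $f(\xi,\cdot)$ is the closed set $\{(T,S)\in\mathbb X:w\in S\}$. Hence $f(\xi,\cdot)$ is lsc.

Suppose that $W$ is co-Suslin. Then $\mathcal K(Y)\times\mathcal K(Z)$ is Polish. The condition $S=q(T)$ is closed, finiteness of $S$ is an $F_\sigma$ condition, and $\{S:S\not\subset W\}$ is a projection of the Suslin set $\{(z,S):z\in S\setminus W\}$. Thus $\mathbb X$ is co-Suslin. In either case, an embedding of the zero-dimensional space $\mathcal K(Y)\times\mathcal K(Z)$ in $\mathsf C$ identifies $\mathbb X$ with a subset of $\mathsf C$ of the required kind.

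To prove (b), let $\mu^\nu$ be the unique probability with finite support in $W$ and first marginal $P^\nu$. Since $Z$ is compact, a subsequence converges weakly to some $\mu$, whose first marginal is $P$. Fix $\varepsilon\in(0,1)$. By (4), there is $T\in\mathcal K(Y)$ such that $K:=q(T)$ has $\mu(K)>1-\varepsilon$. After replacing $T$ by $T\cap q^{-1}(\operatorname{supp}\mu)$, we may assume that $K\subset\operatorname{supp}\mu$.

For each $k$, cover $K$ by finitely many open balls of radius $1/k$ centered in $K$, and let $U_k$ be their union. Each ball has positive $\mu$-measure. By the portmanteau theorem, there are $\nu_1<\nu_2<\cdots$ such that $\mu^{\nu_k}$ gives positive mass to each ball of the $k$th cover and $\mu^{\nu_k}(U_k)>1-\varepsilon$.

The set $S_k:=U_k\cap\operatorname{supp}\mu^{\nu_k}$ is a finite subset of $W$ within Hausdorff distance $2/k$ of $K$. Therefore $(T,S_k)\to(T,K)$ in $\mathbb X$, while
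$$
E^{P^{\nu_k}}[f](T,S_k)=1-P^{\nu_k}(\pi(S_k))=1-\mu^{\nu_k}(U_k)<\varepsilon.
$$
Since $\varepsilon$ is arbitrary, (b) follows. ∎

**Lemma 3.6** (existence of negligible graphs).

*(a) If (Σ) fails, there is a co-Suslin negligible graph $W$ with $\pi(W)$ thick.*

*(b) If (Δ) fails, there is a co-Suslin negligible graph $W$ with $\pi(W)=\Xi$.*

*(c) If (Ext) fails, there is a negligible graph $W$ with $\pi(W)=\Xi$.*

*Proof.* We first observe that every $\mathbf\Sigma^1_2$ set $A$ of inner measure zero is the projection of a co-Suslin negligible graph. Kondô's theorem gives a co-Suslin $W$ with $\pi(W)=A$ on which $\pi$ is injective. Let $\mu$ have first marginal $P$. For compact $K\subset W$, we have $\mu(K)\le P(\pi(K))=0$. Since $W$ is $\mu$-measurable, $\mu(W)=0$.

For (a), let $A_0$ be a nonmeasurable $\mathbf\Sigma^1_2$ set. Choose Borel sets $B_0\subset A_0\subset B_1$ that realize its inner and outer measures. Then $B:=B_1\setminus B_0$ has positive measure. The set $A:=\tau_B^{-1}(A_0)$ is $\mathbf\Sigma^1_2$, and both $A$ and its complement have inner measure zero. Thus $A$ is thick, and the observation applies.

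For (b), start with a nonmeasurable $\mathbf\Delta^1_2$ set $A_0$. The observation now applies to both $A$ and $\Xi\setminus A$, and we take the union of the two graphs.

For (c), choose $A_1,A_2,\ldots\subset\Xi$ that witness the failure of (Ext). Define $\gamma:\Xi\to Z$ by
$$
\gamma(\xi):=\big(\xi,(\mathbf I\{\xi\in A_j\})_{j\in\mathbb N}\big).
$$
Then $\mathcal A:=\{\gamma^{-1}(G):G\in\mathcal B(Z)\}$ is the $\sigma$-algebra generated by the Borel sets and the sets $A_j$. The restriction of $P$ to $\mathcal B(\Xi)$ has no extension to $\mathcal A$, since the completion of an extension would extend $P$ on $\mathcal F$.

Call a Borel set $B'$ *extendable* if some measure $m$ on $\mathcal A$ satisfies $m(C)=P(C\cap B')$ for all $C\in\mathcal B(\Xi)$. Borel subsets of extendable sets are extendable by restriction. Countable disjoint unions of extendable sets are extendable by summation, and hence so are all countable unions. There is therefore an extendable set of maximal measure. Its complement $B$ has $P(B)>0$ and contains no extendable set of positive measure.

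We claim that $\mu^*(\gamma(B))=0$ whenever $\mu$ has first marginal $P(\cdot\mid B)$. Let $H$ be a hull of $\gamma(B)$ for $\mu$, and suppose that $\mu(H)>0$. If $G$ is Borel and $\gamma^{-1}(G)=\emptyset$, then $\mu(G\cap H)=0$. Hence
$$
m(\gamma^{-1}(G)):=\mu(G\cap H)
$$
is a well-defined nonzero measure on $\mathcal A$. On Borel sets, $m\le P(\cdot\mid B)$. Its restriction to $\mathcal B(\Xi)$ therefore has a Borel density $\rho$ with respect to $P$ that vanishes outside $B$. The measure
$$
A\mapsto\int_{A\cap\{\rho>0\}}\rho^{-1}\,dm,\qquad A\in\mathcal A,
$$
shows that $\{\rho>0\}$ is extendable. This subset of $B$ has positive measure, a contradiction.

By the claim, the preimage of $\gamma(B)$ under $\tau_B\times\mathrm{id}$ is a negligible graph with projection $\Xi$. ∎

*Proof of Theorem 3.2.* Since (C2) implies (C3), it suffices in (b)-(d) to derive (C2) from the set-theoretic statement and to refute (C3) from its negation.

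*Sufficiency.* Part (c) is immediate from Lemma 3.4, whether or not $f$ is Borel. Part (d) is proved in Appendix A.

Let $\mathbb X$ be co-Suslin and $f$ be Borel. Each set in (3) is the projection of the co-Suslin set
$$
\{(\xi,y)\in\Xi\times\mathbb X:f(\xi,y)+\kappa d(y,z)<r\},
$$
and is therefore $\mathbf\Sigma^1_2$. Under (Σ), Lemma 3.4 gives (C1).

Now assume (Δ). List the sets (3) as $A_1,A_2,\dots$, and choose Borel sets $B_j\subset A_j$ that realize their inner measures. Each $A_j\setminus B_j$ is $\mathbf\Sigma^1_2$ and has inner measure zero. We claim that
$$
R:=\Xi\setminus\bigcup_j(A_j\setminus B_j)
$$
is thick. Otherwise its complement contains a compact set $K$ with $P(K)>0$. Take disjoint nonempty clopen sets $V_j\subset\Xi$, each homeomorphic to $\Xi$, and co-Suslin sets $W_j\subset\Xi\times V_j$ with $\pi(W_j)=K\cap(A_j\setminus B_j)$. Let $W$ be obtained from $\bigcup_jW_j$ by Kondô's theorem.

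The $\mathbf\Sigma^1_2$ sets $D_j:=\pi(W\cap W_j)$ partition $K$. The complement of $D_j$ is $(\Xi\setminus K)\cup\bigcup_{i\ne j}D_i$, so $D_j$ is $\mathbf\Delta^1_2$ and hence measurable. It is null because $D_j\subset A_j\setminus B_j$. This contradicts $P(K)>0$ and proves the claim.

Set $\tilde P(A):=P(B)$ whenever $A\cap R=B\cap R$ with $B\in\mathcal F$. This extends $P$ to a $\sigma$-algebra that contains every $A_j$, because $A_j\cap R=B_j\cap R$. Lemma 3.4 gives (C2).

*Necessity in (a).* Take $W$ from Lemma 3.6(a) and $f$ from Theorem 3.5. By (2), there is a sample with all values in $\pi(W)$. Its empirical measures converge weakly to $P$ almost surely. Theorem 3.5 shows that (1) fails almost surely.

*Necessity in (b) and (c).* Take $W$ from Lemma 3.6(b) or (c), and take $\mathbb X$ and $f$ from Theorem 3.5. Since $\pi(W)=\Xi$, inequality (1) fails for every sequence of finitely supported probabilities that converges weakly to $P$.

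To exclude the other sequences, add to $\mathbb X$ a discrete clopen set of points $x_V$, one for each of the countably many clopen sets $V\subset\Xi$. Put $f(\xi,x_V):=\mathbf I\{\xi\in V\}$. Inequality (1) at these points says that $\liminf_\nu P^\nu(V)\ge P(V)$ for all clopen $V$, which implies weak convergence. Thus the enlarged integrand violates (C3). It is Borel and lsc in each variable. The topological sum of $\mathsf C$ and $\mathbb N$ embeds in $\mathsf C$ as a $G_\delta$ set, so the enlarged space has the stated form.

*Necessity in (d).* If (Fub) fails, there is $H\subset\Xi\times[0,1]$ such that each $\{x:(\xi,x)\in H\}$ has Lebesgue measure one and each $\{\xi:(\xi,x)\in H\}$ is $P$-null. For each $\xi$, choose a compact subset $F(\xi)$ of the first section with measure greater than $1/2$. Then $f(\xi,x):=\mathbf I\{x\notin F(\xi)\}$ is an lsc integrand on $[0,1]$ with $E^P[f]\equiv1$.

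If $P^\nu$ has finite support, then $\int_0^1E^{P^\nu}[f](x)\,dx<1/2$. Hence $E^{P^\nu}[f](x^\nu)<1/2$ for some $x^\nu\in[0,1]$, and (1) fails at any cluster point of these points. Finally, identify $[0,1]$ with a segment in $\mathbb R^n$ and extend $f$ by 1. ∎

For non-Borel lsc integrands on arbitrary Polish spaces, Theorem 3.2 shows that the universal validity of (C2) follows from (Ext) and implies (Fub). We do not determine its exact strength.

We have used graph-dense sets for condition (ii), and not [9, Theorem 3.2], because the arbitrary dense set in the arXiv version of that theorem does not suffice. On $[0,1]$, the integrands $f^\nu\equiv1$ and $f(\xi,x)=\mathbf I\{x\ne0\}$ satisfy its assumptions with the dense set $\mathbb Q\cap(0,1]$, but epi-convergence fails at $0$.

## 4 Applications

We give one consequence of Theorem 3.1 for estimators and then transfer Theorem 3.2 to two familiar kinds of decision spaces. The function $\iota_C$ equals $0$ on the set $C$ and $+\infty$ elsewhere.

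### 4.1 M-Estimators and Sieves

Let $f$ and $X$ be as in Theorem 3.1, and consider the loss $\ell(\xi,x):=f(\xi,x)+x/2$ on $\Xi\times X$. It is bounded, Borel, and lsc in each variable. The expected loss $1+x/2$ has the unique minimizer $0$.

**Proposition 4.1** (prescribed limits of $M$-estimators). *For each $a\in X$, there is a sample such that, for every outcome, every sequence $x^\nu\in X$ with $E^{P^\nu}[\ell](x^\nu)-\inf_XE^{P^\nu}[\ell]\to0$ converges to $a$.*

*Proof.* Apply Theorem 3.1(c) with $\psi(x)=\mathbf I\{x\ne a\}$. Condition (ii) on $X$ gives $\limsup_\nu E^{P^\nu}[\ell](x^\nu)\le a/2$. By condition (i) on $[0,1]$, each cluster point $b\in[0,1]$ satisfies $\psi(b)+b/2\le a/2<1$. Hence $b=a$. ∎

Varying integrands, as in [9], remove the obstruction. The following routine use of sieves [12] shows that our negative results depend on keeping the integrand fixed.

**Proposition 4.2** (finite sieves). *For every lsc integrand $f$ on a separable metric space, there are finite sets $X^\nu$, depending on $E^P[f]$, such that $E^{P^\nu}[f+\iota_{X^\nu}]$ epi-converges to $E^P[f]$ almost surely for every sample.*

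*Proof.* Let $\{z_1,z_2,\dots\}$ be graph-dense for $E^P[f]$, and set $X^\nu:=\{z_1,\dots,z_\nu\}$. Hoeffding's inequality and the Borel-Cantelli lemma give $\max_{X^\nu}|E^{P^\nu}[f]-E^P[f]|\to0$ almost surely. Condition (i) follows because $E^P[f]$ is lsc, and condition (ii) follows as in Section 2. ∎

Thus, if (Ext) fails, some problems can be approximated with finitely many scenarios when the integrand varies with the measure, but cannot be so approximated when it is fixed.

### 4.2 Differentiable Functions

Let $\mathbb D$ be the normed space of everywhere differentiable functions on $[0,1]$ with the supremum norm. Mazurkiewicz's theorem [16, Theorem 33.9] states that $\mathbb D$ is a complete co-Suslin subset of $C[0,1]$. In particular, each co-Suslin $X\subset\mathsf C$ equals $r^{-1}(\mathbb D)$ for some continuous $r:\mathsf C\to C[0,1]$. Undecidability already occurs on this single space.

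**Proposition 4.3** (differentiable functions). *Every Borel lsc integrand on $\mathbb D$ satisfies (C1) if and only if (Σ) holds. Every such integrand satisfies (C2) if and only if (Δ) holds, and the same is true for (C3).*

*Proof.* Sufficiency follows from Theorem 3.2. For necessity, take the counterexample on a co-Suslin set $X\subset\mathsf C$ from that theorem, and take $r$ as above. For $x\in\mathsf C$, define $e(x)\in C[0,1]$ by
$$
e(x)(t):=r(x)(t)-r(x)(0)+x.
$$
The map $e$ is continuous, and it is injective because $e(x)(0)=x$. It is therefore a homeomorphism onto a compact set. Adding a constant does not affect differentiability, so $e(X)=e(\mathsf C)\cap\mathbb D$ is closed in $\mathbb D$. Transfer the counterexample to $e(X)$ and extend it by 1. ∎

### 4.3 Convex Integrands

Convexity cannot replace the Suslin assumption.

**Proposition 4.4** (affine integrands). *Theorem 3.2(a)-(c), including the versions with (C3), remains valid when restricted to convex, relatively compact sets $\mathbb X\subset\ell^2$ and integrands that are affine in $x$. In ZFC, some Borel lsc integrand of this kind violates (C1).*

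*Proof.* Sufficiency needs no argument. For the counterexamples, let $f$ be a Borel lsc integrand on $X\subset[0,1]$. The map $m\mapsto(2^{-k}\int x^k\,m(dx))_{k\in\mathbb N}$ is an affine homeomorphism from the probabilities on $[0,1]$, with the weak topology, onto a compact subset of $\ell^2$. Let $\hat X$ be the convex set of probabilities with finite support contained in $X$, and define
$$
\hat f(\xi,m):=\int f(\xi,x)\,m(dx).
$$
This function is affine in $m$. It is Borel because $f$ extends to a bounded Borel function on $\Xi\times[0,1]$. It is lsc in $m$ because each $f(\xi,\cdot)$ extends to a bounded lsc function on $[0,1]$.

If $X$ is co-Suslin, so is $\hat X$. Indeed, finiteness of the support is an $F_\sigma$ condition, and the existence of $x\notin X$ with $m(\{x\})>0$ is a Suslin condition.

Finally, $x\mapsto\delta_x$ is continuous and $\hat f(\xi,\delta_x)=f(\xi,x)$. Every sequence that violates (1) for $f$ therefore violates it for $\hat f$. Apply this to the counterexamples of Theorems 3.1 and 3.2. ∎

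## A Proof of Sufficiency in Theorem 3.2(d)

Throughout this appendix, (Fub) holds, $f$ is an lsc integrand on $\mathbb R^n$, and $h:=E^P[f]$. The first lemma is a one-sided form of the result of Laczkovich and Freiling that (Fub) forces iterated integrals of a bounded function to agree when they exist; see [7, 10].

**Lemma A.1.** *Let $m$ be a Borel probability on $\mathbb R^n$. If $w:\Xi\to[0,1]$ is Borel and $w(\xi)\ge\int f(\xi,x)\,m(dx)$ for all $\xi$, then $\int w\,dP\ge\int h\,dm$.*

*Proof.* Suppose that $\int w\,dP<c<\int h\,dm$. Let $\Omega_1\subset\Xi^{\mathbb N}$ consist of the sequences along which the averages of $w$ converge to $\int w\,dP$. Let $\Omega_2\subset(\mathbb R^n)^{\mathbb N}$ consist of those along which the averages of $h$ converge to $\int h\,dm$. These Borel sets have full measure for $P^{\mathbb N}$ and $m^{\mathbb N}$, respectively. Define
$$
H:=\Big\{\big((\xi_i),(x_i)\big)\in\Omega_1\times\Omega_2:\ \limsup_\nu\frac1\nu\sum_{i\le\nu}f(\xi_i,x_i)<c\Big\}.
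$$
For fixed $(\xi_i)\in\Omega_1$, the variables $f(\xi_i,x_i)$ are bounded and independent under $m^{\mathbb N}$, with means at most $w(\xi_i)$. By the strong law, the corresponding section of $H$ has measure one. For fixed $(x_i)\in\Omega_2$, they are independent under $P^{\mathbb N}$, with means $h(x_i)$. The corresponding section is therefore null.

Choose Borel maps from $[0,1]$ to $\Omega_1$ and $\Omega_2$ that carry Lebesgue measure to $P^{\mathbb N}$ and $m^{\mathbb N}$. The preimage of $H$ in $[0,1]^2$ contradicts (Fub). ∎

A *simple minorant* is a function
$$
g(\xi,x)=\sum_{j=1}^J\mathbf I\{\xi\in B_j\}\,u_j(x),
$$
where the *cells* $B_j$ form a finite Borel partition of $\Xi$, the functions $u_j:\mathbb R^n\to[0,1]$ are continuous, and the set $R(g):=\{\xi:g(\xi,\cdot)\le f(\xi,\cdot)\}$ is thick.

**Lemma A.2.** *For each nonempty compact $K\subset\mathbb R^n$, each continuous $\varphi\le h$, and each $\varepsilon>0$, there is a simple minorant $g$ with $E^P[g]>\varphi-\varepsilon$ on $K$.*

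*Proof.* Let $\mathcal C\subset C(K)$ consist of the restrictions of $E^P[g]$ for simple minorants $g$. It contains $0$, and we show that it is convex. Let $g$ and $g'$ be simple minorants, written with common cells $B_j$, and let $t\in[0,1]$. Since $P$ is atomless, there is a Borel set $B$ with $P(B\cap B_j)=tP(B_j)$ for all $j$. Let $g''$ equal $g$ for $\xi\in B$ and $g'$ otherwise. Then $R(g'')=(R(g)\cap B)\cup(R(g')\setminus B)$ is thick, and $E^P[g'']=tE^P[g]+(1-t)E^P[g']$.

If the lemma fails, $\mathcal C$ misses the open convex set $\{v\in C(K):v>\varphi-\varepsilon\}$. The Hahn-Banach theorem separates the two sets by a nonzero measure $m$ on $K$. The open set is stable under addition of nonnegative functions, so $m$ can be taken to be a probability. Thus
$$
\int E^P[g]\,dm\le\int\varphi\,dm-\varepsilon\le\int h\,dm-\varepsilon\qquad\text{for every simple minorant }g. \tag{5}
$$

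Let $u_1=0,u_2,u_3,\dots$ list the finite maxima of the functions $x\mapsto\max\{0,\,r-\kappa\|x-z\|\}$, with $r\in\mathbb Q\cap[0,1]$, $\kappa\in\mathbb N$, and $z\in\mathbb Q^n$. Every lsc function from $\mathbb R^n$ to $[0,1]$ is the pointwise limit of a nondecreasing sequence from this list. Let $A_j:=\{\xi:u_j\le f(\xi,\cdot)\}$, and let $H_j$ be a hull of $A_j$ for $P$. In particular, $H_1=\Xi$.

For $J\in\mathbb N$, assign to each $\xi$ the smallest index that maximizes $\int u_j\,dm$ among the $j\le J$ with $\xi\in H_j$. Let $B_j$ be the Borel set on which the assigned index is $j$, and put $g^J(\xi,\cdot):=u_j$ on $B_j$. Since $B_j\subset H_j$, we have $P^*(A_j\cap B_j)=P(B_j)$. Hence $R(g^J)=\bigcup_{j\le J}(A_j\cap B_j)$ is thick, and $g^J$ is a simple minorant. As $J\to+\infty$,
$$
\int g^J(\xi,x)\,m(dx)\ \uparrow\ w(\xi):=\sup\Big\{\int u_j\,dm:\xi\in H_j\Big\}\ \ge\ \int f(\xi,x)\,m(dx).
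$$
The last inequality follows from $A_j\subset H_j$ and monotone convergence. By (5), $\int w\,dP\le\int h\,dm-\varepsilon$, which contradicts Lemma A.1. ∎

*Proof of sufficiency in Theorem 3.2(d).* For each $k\in\mathbb N$, apply Lemma A.2 to the envelope $h_k$. This gives a simple minorant $g^k$ with
$$
E^P[g^k](x)>h_k(x)-1/k\qquad\text{whenever }\|x\|\le k. \tag{6}
$$
Choose a nondecreasing sequence $k(\nu)\to+\infty$ so slowly that $g^1,\dots,g^{k(\nu)}$ have at most $\nu^{1/4}$ cells in total, for all large $\nu$. By (2), there is a sample with $\xi_i\in R(g^{k(i)})$ for all $i$.

For $k\le k(\nu)$ and a cell $B$ of $g^k$, Hoeffding's inequality shows that
$$
\Big|\sum_{i\le\nu:\ k(i)=k}\big(\mathbf I\{\xi_i\in B\}-P(B)\big)\Big|\le\nu^{2/3}
$$
except on an event of probability at most $2\exp(-2\nu^{1/3})$. Sum over the cells and apply the Borel-Cantelli lemma. Almost surely, for all large $\nu$ and all $y\in\mathbb R^n$,
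$$
E^{P^\nu}[f](y)\ \ge\ \frac1\nu\sum_{i\le\nu}g^{k(i)}(\xi_i,y)\ \ge\ \frac1\nu\sum_{i\le\nu}E^P[g^{k(i)}](y)-\nu^{-1/12}. \tag{7}
$$

Let $x^\nu\to x$, and fix an integer $\kappa>\sup_\nu\|x^\nu\|$. All but finitely many $i$ satisfy $k(i)\ge\kappa$. For these indices, (6) gives $E^P[g^{k(i)}](x^\nu)\ge h_\kappa(x^\nu)-1/\kappa$. Therefore (7) implies
$$
\liminf_\nu E^{P^\nu}[f](x^\nu)\ge h_\kappa(x)-1/\kappa.
$$
Letting $\kappa\to+\infty$ proves (1) almost surely. By Section 2, (C2) holds. ∎
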